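\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\T{{\mathcal T}}
\def\ep{\varepsilon}

\begin{document}

\title[Energy bounds via one supremum-convolution]{ENERGY BOUNDS FOR CONVEX TRANSPORT COSTS \\
VIA A SINGLE SUPREMUM-CONVOLUTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the energy bounds of S. G. Bobkov and F. G\"otze for transport
distances with convex costs. It uses no interpolation in time and applies to arbitrary
probability measures. For power costs it yields the optimal constant.
\end{abstract}

\maketitle

\section{{\bf Introduction}}

\noindent
Let $\mu$ and $\nu$ be Borel probability measures on $\R^n$, and let
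$L:\R^n \to [0,\infty)$ be a convex function vanishing at the origin and nowhere else.
The cost of transporting $\mu$ to $\nu$ is
\begin{equation}\label{cost}
\T_L(\mu,\nu) = \inf_\pi \iint L(y-x)\,d\pi(x,y),
\end{equation}
where $\pi$ ranges over the probability measures under which $x$ has law $\mu$ and $y$ has
law $\nu$. An energy bound estimates this cost by the dual Sobolev norm
\begin{equation}\label{norm}
\|\nu-\mu\|_{H^{-1,L}(\mu)} = \sup\Big\{\int u\,d(\nu-\mu):\
u \in C_c^\infty(\R^n),\ \int L^*(\nabla u)\,d\mu \leq 1\Big\}.
\end{equation}
Here $L^*(\xi) = \sup_v\,[\langle \xi,v\rangle - L(v)] \in [0,\infty]$ is the Legendre transform.

The model case is $L(x)=|x|^p$, for which $\T_L = W_p^p$ and
\begin{equation}\label{ledoux}
W_p(\mu,\nu) \leq p\,\|\nu-\mu\|_{H^{-1,p}(\mu)}.
\end{equation}
The last norm is defined as in \eqref{norm}, with the constraint
$\|\nabla u\|_{L^q(\mu)} \leq 1$, $q = p/(p-1)$. For $p=2$, R. Peyre \cite{P} deduced
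\eqref{ledoux} from the Benamou--Brenier formula. M. Ledoux \cite{Le} proved it for all
$p \geq 1$ by means of the Hamilton--Jacobi equation; see also \cite{B-C} for a recent variant.

Throughout, $L$ is subject to the two-sided $\Delta_2$-condition $L(2x) \leq CL(x)$,
$x \in \R^n$. Thus
$$
\Phi(r) = \sup_{x \neq 0} \frac{L(rx)}{L(x)}, \qquad r \geq 0,
$$
is finite. By its definition, $\Phi$ is convex, positive for $r>0$, and satisfies $\Phi(0)=0$,
$\Phi(1)=1$, $\Phi(rs) \leq \Phi(r)\Phi(s)$. Hence $\Phi(r)/r$ is non-decreasing, $\Phi$ is an
increasing bijection of $[0,\infty)$, and
$$
p = \Phi'(1+)
$$
lies in $[1,\infty)$. In the model case this is the same $p$ as before. We put
$\Phi(\infty)=\infty$. S. G. Bobkov and F. G\"otze obtained the following counterpart of
\eqref{ledoux}.

\begin{theorem}[\cite{B-G}, Theorems 1.2 and 1.3]\label{BG}
Suppose that $L(x)/|x| \to \infty$ as $|x| \to \infty$ and that $L(y-x)$ is
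$\mu\otimes\nu$-integrable. If $\nu \ll \mu$ and $\mu$ has a Lebesgue density, then
\begin{equation}\label{bg}
\T_L(\mu,\nu) \leq \Phi(p)\,\Phi\big(\|\nu-\mu\|_{H^{-1,L}(\mu)}\big).
\end{equation}
If $\Phi'(1-)>1$, absolute continuity may be dropped at the expense of a further factor
$\Phi(1/\gamma) \geq 1$, where $\gamma \in (0,1]$ is determined by $\Phi'(1-)$ and $\Phi'(1+)$.
\end{theorem}

When $L$ is not even, the order of the variables in \eqref{cost} matters. The cost is written
as $L(x-y)$ in the introduction of \cite{B-G}, but the quantity estimated there, given by
formula (3.2) of that paper, is \eqref{cost}. With the opposite order, \eqref{bg} may fail
(Remark \ref{order}).

The proof in \cite{B-G} follows the Hopf--Lax semigroup along a path of measures joining $\mu$
to $\nu$, whose speed solves a nonlinear boundary value problem. It relies on a comparison of
the Luxemburg and Orlicz norms of vector fields and, for singular measures, on the behavior
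of the norm \eqref{norm} under convolution of the measures. Our purpose is to give an argument
which needs none of these tools. It proves somewhat more.

\begin{theorem}\label{main}
For any two probability measures $\mu$ and $\nu$ on $\R^n$,
\begin{equation}\label{new}
\T_L(\mu,\nu) \leq \Phi\big(p\,\|\nu-\mu\|_{H^{-1,L}(\mu)}\big).
\end{equation}
\end{theorem}

Since $\Phi$ is sub-multiplicative, \eqref{new} implies \eqref{bg}. So both parts of
Theorem \ref{BG} follow, without their additional hypotheses and without the factor
$\Phi(1/\gamma)$. For homogeneous costs the same proof gives a smaller constant.

\begin{theorem}\label{hom}
If $L$ is positive homogeneous of order $p>1$, then for all $\mu$ and $\nu$,
\begin{equation}\label{newhom}
\T_L(\mu,\nu) \leq (p-1)^{p-1}\,\|\nu-\mu\|_{H^{-1,L}(\mu)}^p.
\end{equation}
\end{theorem}

For $L(x)=|x|^p$ one has $L^*(\xi) = |\xi|^q/(qp^{q-1})$, so the norm \eqref{norm} is
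$p^{1/p}q^{1/q}$ times the norm in \eqref{ledoux}. In this case \eqref{newhom} is exactly
\eqref{ledoux}.

The idea is as follows. Given functions with $g(y)-f(x) \leq L(y-x)$, form the
supremum-convolution $u(x) = \sup_y\,[\,g(y)/p - L(y-x)]$. It satisfies
$$
g \leq pu, \qquad pu + L^*(\nabla u) \leq f.
$$
One integrates the first inequality over $\nu$ and the second over $\mu$, and subtracts.

The separate ingredients are known. That the gradient of a supremum-convolution is a
subgradient of the cost at the contact point is a basic fact of optimal transport,
cf.\ \cite{G-M}. The bound $\langle \nabla L(z),z\rangle \leq pL(z)$ is a classical form of the
$\Delta_2$-condition, cf.\ \cite{K-R} and \cite[Section 7]{B-G}. Gradient estimates for
supremum-convolutions with $\Delta_2$ costs were applied to transport-entropy inequalities by
Gozlan, Roberto and Samson \cite{G-R-S}. For the quadratic cost, Liu \cite[Lemma 3.1]{Li}
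rescaled Kantorovich potentials in order to control their energy. What I have not seen
elsewhere is the choice of the factor $1/p$, which gives the two pointwise inequalities above
and thereby removes the time variable.

Section 2 recalls the Kantorovich duality. Apart from it, the only quoted result is
Rademacher's theorem. The pointwise inequalities are derived in Section 3, and Section 4
contains a scaling property of the norm \eqref{norm}. These are combined in Section 5.

\section{{\bf Kantorovich Duality}}

\noindent
Call a pair $(f,g)$ of bounded continuous functions on $\R^n$ \emph{admissible} if
\begin{equation}\label{adm}
g(y) - f(x) \leq L(y-x) \quad \text{for all } x,y \in \R^n.
\end{equation}
The cost being continuous and non-negative, the duality theorem \cite[Theorem 1.3]{V} states that
\begin{equation}\label{dual}
\T_L(\mu,\nu) = \sup\Big\{\int g\,d\nu - \int f\,d\mu:\ (f,g) \text{ admissible}\Big\},
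\end{equation}
whether or not the two sides are finite.

In \eqref{dual} one may require that $g$ be non-negative and compactly supported. Indeed,
adding the same constant to $f$ and $g$ makes $g \geq 0$. If continuous compactly supported
functions $0 \leq \chi_k \leq 1$ tend to $1$ pointwise, then the pairs $(f,g\chi_k)$ are
admissible, and $\int g\chi_k\,d\nu \to \int g\,d\nu$.

\section{{\bf Supremum-Convolution}}

\noindent
The next statement is the main step. It involves no measures.

\begin{proposition}\label{key}
Let $(f,g)$ be admissible, with $g \geq 0$ compactly supported. Then
$$
u(x) = \max_{y \in \R^n}\Big[\frac1p\, g(y) - L(y-x)\Big]
$$
is a compactly supported Lipschitz function. It satisfies $g \leq pu$ everywhere, and
\begin{equation}\label{sub}
pu(x) + L^*(\nabla u(x)) \leq f(x)
\end{equation}
at every point $x$ where it is differentiable.
\end{proposition}

\noindent{\bf Proof.}
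By convexity, $L$ is Lipschitz on bounded sets, and $L(x) \geq m|x|$ for $|x| \geq 1$, where
$m = \min_{|x|=1} L(x) > 0$. In particular, the maximum is attained. The choice $y=x$ gives
$u \geq g/p \geq 0$. If $g$ vanishes outside a closed ball $K$, then $u(x)$ is therefore the
positive part of the maximum over $y \in K$. This shows that $u$ is locally Lipschitz and
vanishes for large $|x|$.

Let $u$ be differentiable at $x$, and let $y$ be a maximizer for this $x$. Put
$\xi = \nabla u(x)$ and $z = y-x$. Using the same $y$ in the definition of $u(x-th)$, and then
the convexity of $L$, we get
$$
u(x) - u(x-th) \,\leq\, L(z+th) - L(z) \,\leq\, t\,\big(L(z+h)-L(z)\big)
$$
for $h \in \R^n$ and $0<t\leq 1$. Dividing by $t$ and letting $t \downarrow 0$ gives
\begin{equation}\label{subgrad}
\langle \xi,h\rangle \leq L(z+h) - L(z), \qquad h \in \R^n.
\end{equation}
For $h = sz$ with $s>0$, the right-hand side is at most $(\Phi(1+s)-1)\,L(z)$. Dividing by $s$
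and letting $s \downarrow 0$, we find that $\langle \xi,z\rangle \leq pL(z)$. Now take $h=v-z$
in \eqref{subgrad} and optimize over $v$:
$$
L^*(\xi) \,\leq\, \langle \xi,z\rangle - L(z) \,\leq\, (p-1)\,L(z).
$$
Since $pu(x) = g(y) - pL(z)$, it follows from \eqref{adm} that
$$
pu(x) + L^*(\xi) \,\leq\, g(y) - L(z) \,\leq\, f(x).
$$
\qed

\section{{\bf Scaling in the Dual Sobolev Norm}}

\noindent
The definition \eqref{norm} concerns test functions of energy at most one. Other test
functions are reduced to these by multiplying by a constant.

\begin{proposition}\label{scale}
Suppose that $c = \|\nu-\mu\|_{H^{-1,L}(\mu)}$ is finite, and put
$$
B = \sup_{r>0}\ (pc-r)\,\frac{\Phi(r)}{r}.
$$
Then $B \leq \Phi(pc)$, and for every $u \in C_c^\infty(\R^n)$,
\begin{equation}\label{energy}
p\int u\,d(\nu-\mu) - \int L^*(\nabla u)\,d\mu \,\leq\, B.
\end{equation}
\end{proposition}

\noindent{\bf Proof.}
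The expression under the supremum is non-positive for $r \geq pc$. For $r<pc$ it is at most
$pc\,\Phi(r)/r \leq \Phi(pc)$. This proves the first claim.

For the second, we may assume that $E = \int L^*(\nabla u)\,d\mu$ is finite. Take $r>0$ with
$\Phi(r) > E$. As $L(rv) \leq \Phi(r)L(v)$, we have, for all $\xi \in \R^n$,
$$
L^*\Big(\frac{r\xi}{\Phi(r)}\Big)
= \frac{1}{\Phi(r)}\,\sup_v\,\big[\langle \xi,rv\rangle - \Phi(r)L(v)\big]
\leq \frac{L^*(\xi)}{\Phi(r)}.
$$
So the function $ru/\Phi(r)$ meets the constraint in \eqref{norm}, whence
$\int u\,d(\nu-\mu) \leq c\,\Phi(r)/r$. The left-hand side of \eqref{energy} is thus at most
$$
pc\,\frac{\Phi(r)}{r} - E \,\leq\, B + \Phi(r) - E.
$$
Letting $\Phi(r) \downarrow E$ gives \eqref{energy}.
\qed

\section{{\bf Proof of Theorems \ref{main} and \ref{hom}}}

\noindent
We may assume that $c = \|\nu-\mu\|_{H^{-1,L}(\mu)}$ is finite. Let $f,g,u$ be as in
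Proposition \ref{key}. Fix a smooth compactly supported probability density $\omega$, and write
$f_\ep, g_\ep, u_\ep$ for the convolutions of these functions with
$\omega_\ep(x) = \ep^{-n}\omega(x/\ep)$. Note that $u_\ep \in C_c^\infty(\R^n)$.

By Rademacher's theorem, a Lipschitz function is differentiable Lebesgue-almost everywhere,
and its pointwise gradient is its weak gradient (cf.\ \cite{E-G}). Hence
$\nabla u_\ep = (\nabla u)*\omega_\ep$, and by \eqref{sub}, for each $v \in \R^n$,
$$
pu + \langle \nabla u,v\rangle - L(v) \leq f \quad \text{almost everywhere}.
$$
Convolve this inequality with $\omega_\ep$ and take the supremum over $v$. Convolving also
$g \leq pu$, we obtain
$$
g_\ep \leq pu_\ep, \qquad pu_\ep + L^*(\nabla u_\ep) \leq f_\ep
$$
at \emph{every} point of $\R^n$. These inequalities may therefore be integrated over $\nu$ and
$\mu$ respectively, whatever the measures are. By Proposition \ref{scale},
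$$
\int g_\ep\,d\nu - \int f_\ep\,d\mu \,\leq\,
p\int u_\ep\,d(\nu-\mu) - \int L^*(\nabla u_\ep)\,d\mu \,\leq\, B.
$$
As $\ep \to 0$, the functions $f_\ep$ and $g_\ep$ stay uniformly bounded and converge everywhere
to $f$ and $g$. So $\int g\,d\nu - \int f\,d\mu \leq B$, and by Section 2,
$$
\T_L(\mu,\nu) \leq B \leq \Phi(pc).
$$
This is Theorem \ref{main}. In the homogeneous case $\Phi(r)=r^p$, so that
$$
B = \sup_{r>0}\,\big(pc\,r^{p-1} - r^p\big) = (p-1)^{p-1}c^p,
$$
which is Theorem \ref{hom}.
\qed

\vskip4mm
We end with two examples on the real line. They are not needed for the proof.

\begin{remark}
The constant in \eqref{ledoux}, and hence the one in \eqref{newhom}, is optimal for every $p>1$.
This is seen from the usual example for Hardy's inequality. Let $\nu = \delta_1$ and
$\mu((x,\infty)) = x^{-\alpha}$ for $x \geq 1$, where $\alpha>p$. Put
$M = (\int x^p\,d\mu)^{1/p} = (\alpha/(\alpha-p))^{1/p}$. Since
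$$
\int u\,d(\nu-\mu) = -\frac1\alpha \int x\,u'(x)\,d\mu(x),
$$
H\"older's inequality gives $\|\nu-\mu\|_{H^{-1,p}(\mu)} \leq M/\alpha$, while
$W_p(\mu,\nu) \geq M-1$. The ratio of the distance to the norm is thus at least
$\alpha(1-1/M)$, which tends to $p$ as $\alpha \downarrow p$.
\end{remark}

\begin{remark}\label{order}
Let $L(x) = x^2$ for $x \geq 0$ and $L(x) = 32x^2$ for $x<0$, so that $\Phi(r)=r^2$. Let $\mu$
and $\nu$ be uniform on $[0,1]$ and $[\frac12,1]$, respectively. Then
$L^*(\xi) \geq (\xi^+)^2/4$, and
$$
\int u\,d(\nu-\mu) = \int_0^1 u'(x)\min(x,1-x)\,dx \leq \frac{1}{\sqrt{12}}\,\|(u')^+\|_{L^2(\mu)}.
$$
Hence the norm \eqref{norm} is at most $1/\sqrt3$, and the right-hand side of \eqref{bg} is at
most $4/3$. On the other hand, by Jensen's inequality,
$\iint L(x-y)\,d\pi \geq L(-1/4) = 2$ for every $\pi$ as in \eqref{cost}. So $L(y-x)$ cannot be
replaced with $L(x-y)$ in Theorem \ref{BG}. The bound valid for the cost $L(x-y)$ has $\mu-\nu$
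in place of $\nu-\mu$, and follows from Theorem \ref{main} applied to $x \mapsto L(-x)$.
\end{remark}

\end{document}
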